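# Packet Routing When the Paths Are Fixed Before the Traffic Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srinivasan and Teo showed that the optimal store-and-forward routing time of a known set of packets can be approximated to within a constant factor. We ask what is possible if the paths must be chosen when only the distribution of the traffic is known. The packets are independent, the schedule is computed once the traffic is revealed, and the expected routing time is compared with that of the best fixed choice of paths.

The answer depends on how many endpoints of a packet are random. If both are known and only the packet's presence is random, we give a polynomial-time constant-factor approximation on every network, with constant queue sizes. If one endpoint is random, we give a randomized quasi-polynomial-time $O(\sqrt{\log N})$-approximation on $N$-node networks, and show that for directed networks this ratio is optimal up to a constant factor. If both are random, the $O(\log N/\log\log N)$ ratio of randomized rounding cannot be improved to $(\log N)^{1-\epsilon}$ on directed networks. Both lower bounds apply to quasi-polynomial-time algorithms and assume that NP has no randomized quasi-polynomial-time algorithms.

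**Key words.** packet routing, approximation algorithms, a priori optimization, linear programming, rounding theorems, hardness of approximation

## 1. Introduction

In store-and-forward routing, every packet follows a path from its source to its destination. An edge carries at most one packet per step, and packets may wait in queues. The *routing time* is the number of steps until the last packet arrives. Srinivasan and Teo [24] gave a constant-factor approximation for choosing the paths and the schedule together.

They also restated their result in a striking form [24, Theorem 2.4]. Suppose each packet has a distribution over paths such that every expected edge load and every expected path length is at most $L$. Then some choice of paths has routing time $O(L)$. Expectations suffice here because the algorithm gets to choose the outcome. We ask what remains true when the randomness belongs to the traffic, so that the outcome cannot be chosen.

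### 1.1. Routing tables for random traffic

The following problem arises when the same paths are used for many rounds of changing traffic. It is an a priori optimization problem in the sense of [1].

DEFINITION 1.1. *We are given a simple directed or undirected graph $G=(V,E)$ with $N$ nodes and $m$ edges, and $K$ packets. Packet $k$ has its own list $\mathcal R_k$ of* requests. *A request $r$ consists of a source $s_r$, a destination $t_r\ne s_r$ reachable from $s_r$, and a rational probability $p_r$, where $\sum_{r\in\mathcal R_k}p_r\le1$. Independently of the others, packet $k$ makes request $r$ with probability $p_r$, and is absent with the remaining probability.*

*A* table *assigns a simple $(s_r,t_r)$-path to every request. After the requests are revealed, the packets are scheduled along the paths in the table. The* cost *of the table is the expected length of the shortest such schedule. We wish to find a table of minimum cost.*

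An instance has *known endpoints* if each list contains one request. It has *one random endpoint* if the requests in each list have a common source. (Common destinations reduce to this case by reversing the edges.) A general instance has *two random endpoints*. For a randomized algorithm, the cost is also averaged over the algorithm's coins.

Expected loads do not determine the cost, even approximately. Join $s$ to $t$ by $n^2$ disjoint two-edge paths, and let each of $n^2$ packets go from $s$ to $t$ with probability $1/n$. Giving each packet its own path costs at most 2. Putting $n$ packets on each of $n$ paths keeps every expected load at most 1, but costs $\Theta(\log n/\log\log n)$.

Randomized rounding [21] of a flow with small expected loads gives an $O(\log N/\log\log N)$-approximation (Proposition 4.3). To our knowledge, no better ratio was known for any of the three cases.

The closest work concerns stochastic load balancing. Kleinberg, Rabani, and Tardos [15] obtained a constant factor for identical machines, and Gupta, Kumar, Nagarajan, and Shen [8] did so for unrelated machines. In both settings each job loads a single machine. When a job loads many resources, the loads are correlated and the known guarantees are weaker. Eberle et al. [4] obtain $O(\log m/\log\log m)$ for a general model that includes routing to minimize congestion, even against adaptive policies. For a related selection problem on geometric set systems, [9] obtains $O(\log\log m)$.

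Work on oblivious routing uses a different benchmark, namely an optimum that sees the traffic. For worst-case traffic in undirected networks with a given bound on path length, polylogarithmic ratios are known [7]. For congestion under independent random demands, there is an upper bound of $O(\log^2N)$ [11]. There are also lower bounds of $\Omega(\log N/\log\log N)$ in general and $\Omega(\sqrt{\log N})$ for a single sink [11, 12]. Those lower bounds measure the value of seeing the traffic. They do not address the difficulty of finding the best table.

### 1.2. Results

We prove the following.

(a) With known endpoints, a table of cost $O(1)$ times the optimum can be found in deterministic polynomial time (Theorem 3.1). The main theorem of [24] is the case in which all probabilities equal 1.

(b) With one random endpoint, there is a randomized $O(\sqrt{\log N})$-approximation. Its expected running time is $N^{O(\sqrt{\log N})}$ times a polynomial in the input size (Theorem 4.1).

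(c) Assume that NP has no randomized quasi-polynomial-time algorithms. Then on directed networks, no quasi-polynomial-time algorithm achieves ratio $o(\sqrt{\log N})$ with one random endpoint, or ratio $(\log N)^{1-\epsilon}$ with two, for any fixed $\epsilon>0$ (Theorem 5.1).

Under this assumption, the best quasi-polynomial-time ratio on directed networks with $i\in\{0,1,2\}$ random endpoints is therefore $(\log N)^{i/2+o(1)}$. The schedules in (a) and (b) need only constant-size edge queues.

Both algorithms rest on Theorem 2.3. It says that when paths are short, a small maximum load forces all but a few edges to have small load except with very small probability, despite the correlations between edges.

We combine this with several existing ideas. Result (a) uses effective sizes [15], the method of [8] for assigning a separate scale to each resource, and the filter-and-round scheme of [24], which builds on [14, 18]. Result (b) uses sampling for rent-or-buy problems [10], the unfolding of a graph into a tree of paths [2], and the rounding methods of [6, 13]. Result (c) uses a set-cover gadget in the style of [19] and the disjoint solutions that come from graph coloring, as in [5].

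Section 2 derives conditions that every good table satisfies. Sections 3, 4, and 5 prove (a), (b), and (c), respectively. We write $\lg$ for $\log_2$ and $x^+$ for $\max\{x,0\}$.

## 2. What a good table must satisfy

Fix a table and an outcome of the traffic. The *congestion* $C$ is the largest number of packets using one edge, and the *dilation* $D$ is the largest length of a path used. Let $Z=\max\{C,D\}$. Every schedule takes at least $Z$ steps, and the converse holds up to a constant.

THEOREM 2.1 (see [16, 17]). *Given simple paths with congestion $C$ and dilation $D$, one can find in randomized polynomial time a schedule of length $O(C+D)$ whose edge queues have constant size.*

It thus suffices to approximate $\mathrm{OPT}$, the minimum of $\mathbf E[Z]$ over all tables. From now on, an *optimal* table is one that attains this minimum.

### 2.1. Reversing the union bound

Let $X_1,\dots,X_K$ be independent random subsets of a finite set $E$. For $f\in E$ and $M\ge1$, define
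$$L_f=|\{k:f\in X_k\}|,\qquad q_{k,f}=\Pr(f\in X_k),\qquad z_f(M)=\sum_k\min\{1,Mq_{k,f}\}.$$
Thus $z_f(1)$ is the expected load of $f$, and $z_f(M)$ treats every event of probability at least $1/M$ as certain. For a positive integer $T$, call the family *$T$-light* if every $X_k$ always has at most $T$ elements and $\Pr(\max_fL_f>T)\le1/2$.

We use the van den Berg–Kesten–Reimer inequality [23, 25]. In a finite product probability space, a set of coordinates *certifies* an event at an outcome if every outcome agreeing with it on those coordinates lies in the event. The inequality states that two events $\mathcal A,\mathcal B$ have disjoint certificates with probability at most $\Pr(\mathcal A)\Pr(\mathcal B)$.

LEMMA 2.2. *Every $T$-light family satisfies $\sum_f\Pr(L_f>2T)\le T$.*

*Proof.* A *witness* is a set of $T+1$ indices whose sets $X_k$ have a common element. A witness certifies that $\max_fL_f>T$. By induction, the inequality just stated shows that $i$ disjoint witnesses exist with probability at most $2^{-i}$.

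Let $Y=|\{f:L_f>2T\}|$. We claim that if $Y>iT$, then there are $i+1$ disjoint witnesses. Suppose we have found $h\le i$ of them. The corresponding sets $X_k$ have total size at most $h(T+1)T$, so at most $hT$ elements lie in more than $T$ of these sets. Hence some $f$ with $L_f>2T$ lies in at most $T$ of them. This $f$ lies in at least $T+1$ of the other sets, which gives a further witness.

It follows that $\mathbf E[Y]\le T\sum_{i\ge0}\Pr(Y>iT)\le T\sum_{i\ge0}2^{-(i+1)}=T$. ∎

THEOREM 2.3. *For every $T$-light family and every $M\ge2$,*
$$\sum_f\bigl(z_f(M)-8T\bigr)^+\le 9T\,M^{4T}.$$

*Proof.* Fix $f$, and give index $k$ the weight $\min\{1,Mq_{k,f}\}$. Scan the indices in order, closing a *group* whenever the current weight reaches $8T$. Each group has weight between $8T$ and $9T$, and the leftover indices weigh less than $8T$. So if $f$ yields $g_f$ groups, then $(z_f(M)-8T)^+\le9Tg_f$.

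Form a new ground set from the pairs $(f,\Gamma)$, where $\Gamma$ is a group of $f$. Let $X'_k=\{(f,\Gamma):f\in X_k,\ k\in\Gamma\}$. Neither the set sizes nor the maximum load have increased, so the new family is $T$-light.

Fix a pair $(f,\Gamma)$. Its load stochastically dominates $\sum_{k\in\Gamma}\xi_k\eta_k$, where the $\xi_k$ and $\eta_k$ are independent indicators with means $\min\{1,Mq_{k,f}\}$ and $1/M$, respectively. The sum $\sum_{k\in\Gamma}\xi_k$ has mean at least $8T$ and variance at most its mean. By Chebyshev's inequality, it is at least $4T\ge2T+1$ with probability at least $1/2$. The load of $(f,\Gamma)$ therefore exceeds $2T$ with probability at least $\frac12M^{-(2T+1)}\ge\frac12M^{-3T}$.

Lemma 2.2 now gives $\sum_fg_f\le2TM^{3T}\le M^{4T}$. ∎

In the other direction, a bound on $z_f(M)$ gives a tail bound.

LEMMA 2.4. *If $M\ge4$ and $z_f(M)\le B$, then $\Pr(L_f\ge B+t)\le M^{-t}$ for all $t\ge0$.*

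*Proof.* For $q\in[0,1]$, the quantity $1+(M-1)q$ is at most $M$ and at most $\exp(Mq)\le M^{Mq}$. Hence $\mathbf E[M^{L_f}]=\prod_k(1+(M-1)q_{k,f})\le M^{z_f(M)}$. Apply Markov's inequality. ∎

### 2.2. Short and long requests

If the requests are split into classes, then $Z$ is at most the sum of its values on the classes. Let $d_r$ be the distance from $s_r$ to $t_r$. To *set aside* a class is to route it on shortest paths. Such a class contributes at most $\sum p_rd_r$ to $\mathbf E[Z]$.

Let $\mathcal S$ be any set of requests such that, with probability at least $1/2$, none of them is made. Then
$$\sum_{r\in\mathcal S}p_rd_r\le2\,\mathrm{OPT}.\tag{2.1}$$
Indeed, the events "$r$ is the only request of $\mathcal S$ that is made" are disjoint. Each has probability at least $p_r/2$ and forces $Z\ge d_r$.

In particular, if all packets are absent with probability at least $1/2$, then shortest paths give $\mathbf E[Z]\le2\,\mathrm{OPT}$. Our algorithms test for this case first, and we exclude it from now on. Thus $\mathrm{OPT}>1/2$, and the integer $T^*=\lceil2\,\mathrm{OPT}\rceil$ satisfies
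$$T^*\le4\,\mathrm{OPT},\qquad T^*\le2\max\{K,N\}.$$

Fix an optimal table, with paths $P_r$. Call $r$ *short* if $P_r$ has at most $T^*$ edges, and *long* otherwise. Let $X_k$ be the edge set of $P_r$ if packet $k$ makes a short request $r$, and let $X_k$ be empty otherwise.

LEMMA 2.5. *These sets are $T^*$-light, and $z_f(1)\le T^*$ for every edge $f$. Moreover, $\sum_{r\ \mathrm{long}}p_rd_r\le T^*$.*

*Proof.* Markov's inequality gives $\Pr(Z>T^*)\le1/2$, so the sets are $T^*$-light. Any long request forces $Z>T^*$, so (2.1) applies to the long requests. Finally, $z_f(1)=\mathbf E[L_f]\le\mathrm{OPT}$. ∎

## 3. A constant factor for known endpoints

THEOREM 3.1. *For instances with known endpoints, a table with $\mathbf E[Z]\le324\,\mathrm{OPT}$ can be found in deterministic polynomial time. Scheduling by Theorem 2.1 then gives constant-size queues and an expected routing time within a constant factor of the minimum cost of a table.*

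In this section we identify packet $k$ with its only request.

### 3.1. A linear programming relaxation

Let $T$ be a positive integer and let $J=\max\{2,\lceil\lg m\rceil\}$. The variable $u_k\in[0,1]$ is the extent to which packet $k$ is set aside. The vector $x^k$ is a flow of value $1-u_k$ from $s_k$ to $t_k$. In an undirected network, $x^k_f$ is the total flow across $f$ in both directions. Writing
$$\zeta_f(j)=\sum_k\min\{1,2^jp_k\}\,x^k_f,$$
we require
$$\sum_fx^k_f\le T\quad\forall k,\qquad\quad\sum_kp_kd_ku_k\le T,\tag{3.1}$$
$$\zeta_f(2)\le4T\quad\forall f,\tag{3.2}$$
$$\sum_f\bigl(\zeta_f(j)-8T\bigr)^+\le9T\,2^{4jT}\quad\forall j\in\{2,\dots,J\}.\tag{3.3}$$
With one auxiliary variable for each positive part, this is a linear program. It has polynomial size for $T\le2\max\{K,N\}$.

The program is feasible for $T=T^*$. To see this, set aside the long requests of the optimal table and route the others as in that table. Then $\zeta_f(j)=z_f(2^j)$ and $z_f(4)\le4z_f(1)$, so Lemma 2.5 and Theorem 2.3 give all the constraints. The algorithm finds the least feasible $T$, which is at most $T^*$, and a solution for it.

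### 3.2. Ranking the edges and filtering the paths

The *rank* $j(f)$ of an edge is the largest $j\in\{2,\dots,J\}$ with $\zeta_f(j)\le17T$. It exists by (3.2). An edge of rank $j<J$ contributes more than $9T$ to constraint (3.3) for $j+1$, so there are at most $2^{4(j+1)T}$ such edges. There are at most $m\le2^J$ edges of rank $J$. In either case,
$$|\{f:j(f)=j\}|\le2^{6jT}.\tag{3.4}$$

Set aside the packets with $u_k>1/2$. By (3.1), they contribute at most $2T$ to $\mathbf E[Z]$.

For each other packet, decompose $x^k$ into simple paths, discarding cycles. The paths have total weight at least $1/2$, and by (3.1) those with more than $4T$ edges have weight at most $1/4$. Delete the latter and rescale the rest to weights $y_{k,P}$ with $\sum_Py_{k,P}=1$. No weight grows by more than a factor of 4, so
$$\sum_k\sum_{P\ni f}\min\{1,2^{j(f)}p_k\}\,y_{k,P}\le68T\quad\forall f.\tag{3.5}$$

### 3.3. Path selection

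As in [24], we round with the following theorem.

THEOREM 3.2 (see [14]). *Let $A$ be a rational matrix, $y$ a rational vector, and $t>0$. Suppose that in each column of $A$ the positive entries sum to at most $t$ and the negative entries sum to at least $-t$. In polynomial time one can round each coordinate of $y$ up or down so that the result $\bar y$ satisfies $(A\bar y)_i<(Ay)_i+t$ for all $i$.*

*Proof of Theorem 3.1.* Apply Theorem 3.2 with $t=4T$ to the rows (3.5) and the rows $\sum_P(-4T)y_{k,P}=-4T$. The column condition holds because each path has at most $4T$ edges and each coefficient in (3.5) is at most 1.

After rounding, each row of the second kind is still negative, so each packet has at least one path. Keep exactly one. The resulting paths satisfy $z_f(2^{j(f)})\le72T$ for every $f$.

By Lemma 2.4 and (3.4), their congestion satisfies, for every integer $i\ge1$,
$$\Pr(C\ge78T+i)\le\sum_{j\ge2}2^{6jT}\,2^{-j(6T+i)}\le2\cdot4^{-i}.$$
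Their dilation is at most $4T$, so they contribute at most $78T+1$ to $\mathbf E[Z]$. Adding the packets set aside gives $\mathbf E[Z]\le81T\le324\,\mathrm{OPT}$. ∎

*Remark.* The bound on path length is used twice, in Lemma 2.2 and in the column condition. Its role is essential: for congestion alone, directed instances are hard to approximate within $\Omega(\log N/\log\log N)$ even when the traffic is known, under the assumption of section 1.2(c) [3].

## 4. One random endpoint

THEOREM 4.1. *For instances with one random endpoint, a randomized algorithm finds a table with $\mathbf E[Z]=O(\sqrt{\log N})\cdot\mathrm{OPT}$. Its expected running time is $N^{O(\sqrt{\log N})}$ times a polynomial in the input size.*

The new difficulty is that $\min\{1,Mq_{k,f}\}$ is concave in $q_{k,f}$. It pays for a packet to send its alternative requests through the same edges, since it makes only one of them. In effect, the packet can *buy* an edge at price 1 or *rent* it at price $M$ per unit of probability.

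We will solve this design problem with a loss of $O(T\log M)$. Lemma 2.4 then adds $O(\log N/\log M)$ to the congestion. Balancing the two terms gives the square root.

### 4.1. Using expected loads alone

This subsection records a standard argument, valid for all instances.

LEMMA 4.2. *Suppose the requests in some class choose their paths independently at random. Suppose each edge $f$ has expected load $\mu_f\le\mu$, and $\sum_f\mu_f\le W\mu$, where $\mu,W\ge1$. Then the congestion of the class satisfies $\Pr(C\ge t)\le W\mu^t/t!$ for every integer $t\ge1$. In particular, $\mathbf E[C]=O(\mu+\log W)$.*

*Proof.* The load of $f$ is a sum of independent indicators, one for each packet. It is therefore at least $t$ with probability at most $\mu_f^t/t!\le\mu_f\mu^{t-1}/t!$. Sum over $f$. For the last claim, note that $\mu^t/t!\le2^{-t}$ when $t\ge6\mu$. ∎

PROPOSITION 4.3. *For every instance, a randomized polynomial-time algorithm finds a table for which $\mathbf E[Z]$ is both $O(\mathrm{OPT}+\log N)$ and $O(\mathrm{OPT}\cdot\log N/\log\log N)$.*

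*Proof.* Use the program of section 3.1 with one flow per request, replacing (3.2) and (3.3) by $\sum_rp_rx^r_f\le T$ for all $f$. By Lemma 2.5, the least feasible $T$ is at most $T^*$. Set aside and filter as in section 3.2, and then choose each path independently according to its weight.

Lemma 4.2 applies with $\mu=4T$ and $W=N^2$, which gives the first bound. For the second, $N^2\mu^t/t!\le N^2(3\mu/t)^t\le2^{-t}$ once $t$ exceeds a sufficiently large constant times $\mu\log N/\log\log N$. ∎

### 4.2. A relaxation on trees of paths

Fix a positive integer $T<\sqrt{\lg N}$, and put
$$j=\lceil\sqrt{\lg N}/T\rceil,\qquad M=2^j.$$
Then $M\ge4$ and $\sqrt{\lg N}\le jT\le2\sqrt{\lg N}$.

Let $s_k$ be the common source of the requests of packet $k$. We define a rooted tree $\mathcal T_k$ with two kinds of nodes.

- A *stem* is a simple path from $s_k$ with at most $T$ edges. The root is the path with no edges, and the parent of any other stem is obtained by deleting its last edge.
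- A *route for* $r\in\mathcal R_k$ is a triple $\lambda=(\sigma,Q,r)$. Here $\sigma$ is a stem, and $Q$ is a simple path with at most $T$ edges (possibly none) from the end of $\sigma$ to $t_r$. This route is a leaf of $\mathcal T_k$, with parent $\sigma$.

The stem of a route will be bought, and $Q$ will be rented.

The program has a variable $x_\nu$ for each node $\nu$ of each tree. For each request $r$, it also has a variable $u_r$, and a variable $y_{r,P}$ for each simple $(s_r,t_r)$-path $P$ with at most $T$ edges. All variables lie in $[0,1]$. Using the nodes of $\mathcal T_k$, define
$$a_{k,f}=\sum_{\text{stems }\sigma\text{ with last edge }f}x_\sigma,\qquad b_{k,f}=M\sum_{\lambda=(\sigma,Q,r):\ f\in Q}p_rx_\lambda.$$
The constraints are
$$x_{\rm root}=1,\qquad x_\nu\le x_{{\rm parent}(\nu)},\qquad\sum_{\lambda\text{ for }r\text{ below }\sigma}x_\lambda\le x_\sigma\quad\forall r,\sigma,\tag{4.1}$$
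$$\sum_{\lambda\text{ for }r}x_\lambda+\sum_Py_{r,P}+u_r=1\quad\forall r,\tag{4.2}$$
$$\sum_k(a_{k,f}+b_{k,f})\le34T\quad\forall f,\tag{4.3}$$
$$\sum_r\sum_{P\ni f}p_ry_{r,P}\le T\quad\forall f,\qquad\sum_{r,P}p_ry_{r,P}\le TM^{4T},\qquad\sum_rp_rd_ru_r\le T.\tag{4.4}$$
The size of this program is $N^{O(T)}$ times a polynomial in the input size.

LEMMA 4.4. *If $T^*<\sqrt{\lg N}$, then the program is feasible for $T=T^*$.*

*Proof.* Consider the optimal table and the sets of Lemma 2.5. Put $u_r=1$ for the long requests.

Call an edge *busy* if $z_f(M)>17T$. By Theorem 2.3, there are at most $M^{4T}$ busy edges. Put $y_{r,P_r}=1$ for each short request whose path contains a busy edge. Every edge has expected load at most $T$, so these requests have total probability at most $TM^{4T}$. Together with Lemma 2.5, this gives (4.4).

Call the remaining requests *ordinary*. Let $q'_{k,f}$ be the total probability of the ordinary requests of packet $k$ whose paths contain $f$. Since these paths avoid busy edges,
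$$\sum_k\min\{1,Mq'_{k,f}\}\le17T\quad\text{for every }f.\tag{4.5}$$

Now mark the path of each ordinary request $r$ independently with probability $\min\{1,Mp_r\}$. Let $A_k$ be a breadth-first tree, rooted at $s_k$, of the union of the marked paths of packet $k$. (It is just $s_k$ if there are none.) Its depth is at most $T$. Put $x_\sigma=1$ for the paths in $A_k$ that start at $s_k$.

For each ordinary $r\in\mathcal R_k$, let $w$ be the last node of $P_r$ that lies in $A_k$. Put $x_{(\sigma,Q,r)}=1$, where $\sigma$ is the path to $w$ in $A_k$ and $Q$ is the part of $P_r$ after $w$. Set all other variables to 0. This satisfies (4.1) and (4.2).

An edge $f$ belongs to $A_k$ only if a marked path of packet $k$ contains it. Hence $\mathbf E[a_{k,f}]\le\min\{1,Mq'_{k,f}\}$.

On the other hand, if a marked path of packet $k$ contains $f$, then both ends of $f$ lie in $A_k$, and $f$ belongs to none of that packet's chosen paths $Q$. The probability that no such marked path exists is at most $\exp(-Mq'_{k,f})$. Hence
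$$\mathbf E[b_{k,f}]\le Mq'_{k,f}\exp(-Mq'_{k,f})\le\min\{1,Mq'_{k,f}\}.$$
By (4.5), the expectation of our random solution satisfies (4.3). It also satisfies all the other constraints, since they are linear. ∎

### 4.3. Rounding

Given a feasible solution, split the requests into three classes.

1. Requests with $u_r\ge1/3$ are set aside. They contribute at most $3T$ to $\mathbf E[Z]$.
2. Each other request with $\sum_Py_{r,P}\ge1/3$ independently chooses a path with probability proportional to $y_{r,P}$. By (4.4), Lemma 4.2 applies with $\mu=3T$ and $W=TM^{4T}$. This class contributes $O(jT)=O(\sqrt{\log N})$.
3. Every remaining request has $\phi_r:=\sum_{\lambda\text{ for }r}x_\lambda>1/3$.

We treat the third class one packet at a time. Given paths for the third-class requests of packet $k$, let $q_{k,f}$ be the total probability of those whose path contains $f$. Let $v_{k,f}=\min\{1,Mq_{k,f}\}$.

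LEMMA 4.5. *In time polynomial in the size of the program, we can sample paths with at most $2T$ edges for the third-class requests of packet $k$ so that*
$$\mathbf E[v_{k,f}]\le(9jT+3)(a_{k,f}+b_{k,f})\quad\forall f.$$

*Proof.* We use the random process of [6]. In one *trial*, keep the root, and keep each child $\nu$ of a kept node independently with probability $x_\nu/x_{{\rm parent}(\nu)}$. Each node $\nu$ is then kept with probability $x_\nu$.

Fix a third-class request $r$, and let $Y$ be the number of kept routes for $r$. Then $\mathbf E[Y]=\phi_r$. Two distinct routes $\lambda,\lambda'$ with lowest common ancestor $\sigma$ are both kept with probability $x_\lambda x_{\lambda'}/x_\sigma$. A route lies below at most $T+1$ stems, so (4.1) gives $\mathbf E[Y^2]\le(T+2)\phi_r$. Therefore
$$\Pr(Y>0)\ge\frac{\mathbf E[Y]^2}{\mathbf E[Y^2]}\ge\frac{\phi_r}{T+2}\ge\frac1{9T}.$$

Run $9jT$ independent trials. If some route for $r$ is kept, use one such route. Otherwise call $r$ *missed*; this happens with probability at most $\exp(-j)\le1/M$. A missed request draws a route $\lambda$ afresh, with probability $x_\lambda/\phi_r\le3x_\lambda$. In both cases, shorten the walk $\sigma Q$ to a simple path.

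Every prefix of a kept stem is kept. Hence $v_{k,f}$ is at most the sum of the following three terms:

- the number of kept stems with last edge $f$;
- $M\sum p_r$, summed over the kept routes $(\sigma,Q,r)$ with $f\in Q$;
- $M\sum p_r$, summed over the missed requests whose drawn route contains $f$.

The first two terms have total expectation at most $9jT(a_{k,f}+b_{k,f})$. The third has expectation at most
$$3\sum_{r\in\mathcal R_k}p_r\sum_{\lambda\text{ for }r\text{ containing }f}x_\lambda.$$
By (4.1), the routes for $r$ whose stem contains $f$ have total weight at most $a_{k,f}$. Since $\sum_{r\in\mathcal R_k}p_r\le1$, the last display is at most $3(a_{k,f}+b_{k,f}/M)$. ∎

To coordinate the choices of different packets, we use a rounding theorem of Harris and Srinivasan.

THEOREM 4.6 (see [13, bound (4) and Theorem 4.7 of the arXiv version]). *For each $k$, suppose we are given a finite list of vectors in $[0,1]^E$ and a convex combination of them. Suppose each vector has coordinate sum at most $\Delta$, where $\Delta\ge2$, and the sum of the convex combinations is at most $B$ in every coordinate, where $B\ge1$. In expected polynomial time one can choose a vector from each list so that the sum of the chosen vectors is $O(B+\log\Delta)$ in every coordinate.*

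*Proof of Theorem 4.1.* Solve the program for each positive integer $T<\sqrt{\lg N}$. If none is feasible, then $T^*\ge\sqrt{\lg N}$ by Lemma 4.4, and Proposition 4.3 gives the claimed ratio. Otherwise take the least feasible $T$. By Lemma 4.4 again, $T\le T^*$. It remains to route the third class with $\mathbf E[Z]=O(T\sqrt{\log N})$.

Let $B=34T(9jT+3)$, which is $O(T\sqrt{\log N})$. Lemma 4.5 and (4.3) give $\sum_k\mathbf E[v_{k,f}]\le B$ for every $f$.

Draw $K\lceil\ln(2m)\rceil$ independent samples for each packet. By Hoeffding's inequality and a union bound, with probability at least $3/4$ the sample averages, summed over the packets, are at most $B+1$ on every edge. Repeat the sampling until this holds.

Each sampled vector $(v_{k,f})_{f\in E}$ has coordinate sum at most $M\sum_fq_{k,f}\le2TM$. Theorem 4.6 therefore selects one sample per packet so that, for every $f$,
$$z_f(M)=\sum_kv_{k,f}=O\bigl(B+\log(2TM)\bigr)=O(T\sqrt{\log N}).$$
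By Lemma 2.4 and a union bound, the expected congestion exceeds this bound by at most $(\lg m)/j+O(1)$, which is $O(T\sqrt{\log N})$. The dilation is at most $2T$. ∎

## 5. Lower bounds

THEOREM 5.1. *Assume $\mathrm{NP}\not\subseteq\mathrm{RTIME}(2^{\mathrm{polylog}\,n})$. The following statements hold for randomized algorithms with quasi-polynomial expected running time, even on directed acyclic networks whose paths have at most five edges.*

(i) *There is a constant $c_0>0$ such that no algorithm achieves ratio $c_0\sqrt{\lg N}$ on instances with one random endpoint.*

(ii) *For every fixed $\epsilon>0$, no algorithm achieves ratio $(\lg N)^{1-\epsilon}$ on instances with two random endpoints.*

We first build a gadget in which it is hard to prevent $c$ packets from having a common edge somewhere in their table entries. We then take enough copies that such a collision is likely to occur.

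### 5.1. A labeling problem with disjoint solutions

Petrank [20] showed that, for some $\epsilon_0>0$, it is NP-hard to distinguish 3-colorable graphs from *far* graphs. A graph is far if every 3-coloring leaves at least an $\epsilon_0$ fraction of its edges monochromatic. Let $H$ be an $n$-vertex graph of one of these two kinds, with no isolated vertices.

For an integer $\ell$, define a labeling problem on the *sites* $E(H)^\ell\cup V(H)^\ell$.

- The set $F$ of *constraints* consists of the pairs $(u,v)\in E(H)^\ell\times V(H)^\ell$ in which $v_i$ is an end of $u_i$ for every $i$. Thus $|F|\le n^{2\ell}$.
- A label of $u\in E(H)^\ell$ gives, for each $i$, two distinct colors from $\{1,2,3\}$ to the ends of $u_i$.
- A label of $v\in V(H)^\ell$ consists of a color vector in $\{1,2,3\}^\ell$ and a tag in $\{-1,1\}^\ell$.

Every site has $h=6^\ell$ labels. For $(u,v)\in F$, a label of $u$ and a label of $v$ each induce a color vector on $v$. They *agree*, and satisfy the constraint, if these vectors are equal.

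If $H$ is far and $\ell=1$, no labeling satisfies more than a $1-\epsilon_0/2$ fraction of the constraints. For general $\ell$, Raz's parallel repetition theorem [22] bounds the fraction by $2^{-\gamma\ell}$, where $\gamma>0$ is a constant. Given an integer $c\ge2$, choose $\ell=O(\log c)$ so that $2^{-\gamma\ell}<1/(8c^2)$.

A *list system* gives each site $w$ a set $\Lambda(w)$ of its labels. Call it *adequate* if, for each $(u,v)\in F$ with $|\Lambda(u)|+|\Lambda(v)|\le4c$, some label in $\Lambda(u)$ agrees with some label in $\Lambda(v)$.

LEMMA 5.2. (a) *If $H$ is 3-colorable, then there are $h$ labelings, each satisfying all constraints, no two of which give the same label to any site.*

(b) *If $H$ is far, then among any $h$ adequate list systems, some label of some site belongs to at least $c$ of the systems.*

*Proof.* (a) Fix a proper coloring. For each tuple $(\pi_1,\dots,\pi_\ell)$ of permutations of the colors, apply $\pi_i$ to the coloring in coordinate $i$, and use the signs of the $\pi_i$ as the tag. All constraints are satisfied. A permutation of three colors is determined by the images of two colors, and also by the image of one color together with its sign. So the label of any one site determines the tuple.

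(b) Suppose otherwise. Then for every site $w$, the average of $|\Lambda(w)|$ over the $h$ systems is less than $c$. Hence in some system the average of $|\Lambda(u)|+|\Lambda(v)|$ over $F$ is less than $2c$. For at least half of the constraints, this sum is at most $4c$.

Give each site a uniformly random label from its list in this system, or any label if the list is empty. By adequacy, each of those constraints is satisfied with probability at least $1/(4c^2)$. So some labeling satisfies at least a $1/(8c^2)$ fraction of $F$, which is a contradiction. ∎

### 5.2. The networks

Both gadgets have $h$ packets. Both contain a *label edge* $f_{w,\alpha}$ for each site $w$ and each label $\alpha$ of $w$, and the label edges have pairwise distinct end nodes.

*Two random endpoints.* Add a node $s_u$ for each $u\in E(H)^\ell$, with edges to the tails of all $f_{u,\alpha}$. Add a node $t_v$ for each $v\in V(H)^\ell$, with edges from the heads of all $f_{v,\beta}$. For $(u,v)\in F$, add an edge from the head of $f_{u,\alpha}$ to the tail of $f_{v,\beta}$ whenever $\alpha$ and $\beta$ agree. Each packet picks a uniformly random $(u,v)\in F$ and goes from $s_u$ to $t_v$.

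*One random endpoint.* Let $\Phi$ be a family of functions $\{1,2,3\}^\ell\to\{0,1\}$ such that every 0/1 pattern on at most $4c$ vectors extends to a member of $\Phi$. There are $2^{O(c\log c)}$ such patterns, and a random function extends each with probability at least $2^{-4c}$. Greedy selection among all functions therefore finds such a family, of size $2^{O(c)}$, in time $2^{\mathrm{poly}(c)}$.

Add one source $s$, with edges to the tails of all label edges. For each $(u,v)\in F$ and $\chi\in\Phi$, add a destination $t_{u,v,\chi}$. It has an incoming edge

- from the head of $f_{u,\alpha}$, if $\chi$ is 1 on the vector that $\alpha$ induces on $v$;
- from the head of $f_{v,\beta}$, if $\chi$ is 0 on the color vector of $\beta$.

If $\alpha$ and $\beta$ agree, then exactly one of their label edges leads to $t_{u,v,\chi}$. In particular, every destination is reachable. Each packet goes from $s$ to a uniformly random destination.

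Say that a table *overloads* a gadget if some label edge occurs in the table entries of at least $c$ different packets.

LEMMA 5.3. *For either gadget, if $H$ is 3-colorable, then some table always has routing time at most 5. If $H$ is far, then every table overloads the gadget.*

*Proof.* Suppose $H$ is 3-colorable. Give each packet one of the labelings of Lemma 5.2(a), and let it use only the label edges of that labeling. This serves all its requests. Two source-to-destination paths that share any edge also share a label edge. Hence different packets never share an edge, and no packet waits.

Now take any table. The label edges in the entries of one packet form a list system $\Lambda$. We claim that it is adequate, so that Lemma 5.2(b) completes the proof.

In the gadget with two random endpoints, the path from $s_u$ to $t_v$ exhibits an agreeing pair. In the other gadget, suppose $|\Lambda(u)|+|\Lambda(v)|\le4c$ and no pair agrees. Then some $\chi\in\Phi$ is 0 on all vectors induced by $\Lambda(u)$ and 1 on all vectors induced by $\Lambda(v)$. None of the packet's label edges leads to $t_{u,v,\chi}$, which is impossible. ∎

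*Proof of Theorem 5.1.* Let $n_0$ be the number of requests of each packet in the chosen gadget. The network consists of $n_0^c$ disjoint copies of the gadget, each with its own packets.

An overloaded copy has congestion at least $c$ with probability at least $n_0^{-c}$, and the copies are independent. So a table that overloads every copy has cost at least $(1-\exp(-1))c>c/2$.

Suppose an algorithm has ratio at most $c/30$ on this network. Run it, and accept if its table leaves some copy not overloaded. If $H$ is far, we never accept. If $H$ is 3-colorable, the expected cost of the table is at most $c/6$, so by Markov's inequality we accept with probability at least $2/3$. Stopping the algorithm after six times its expected running time leaves an acceptance probability of at least $1/2$.

For (i), take $c=\lceil\lg n\rceil^2$. Then $\lg n_0=\lg(|F||\Phi|)=O(\log n\log c+c)=O(c)$, so $\lg N=O(c^2)$. Thus $c_0\sqrt{\lg N}\le c/30$ for a suitable absolute constant $c_0>0$.

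For (ii), we may assume $\epsilon<1$. Take $c=\lceil\lg n\rceil^{\lceil2/\epsilon\rceil}$. Then $n_0=|F|$, and $\lg N=O(c\log n\log c)=O(c^{1+\epsilon/2}\log c)$. Thus $(\lg N)^{1-\epsilon}=o(c)$.

In both cases, the construction and the algorithm take time $2^{\mathrm{polylog}\,n}$. This contradicts the assumption. ∎

*Remark.* For constant $c$, the reduction takes polynomial time. So with one random endpoint, it is NP-hard to achieve any constant ratio on directed networks.

## 6. Conclusion

The constant-factor approximation for packet routing survives independent uncertainty about which packets are present. On directed networks, under the assumption of Theorem 5.1, it does not survive uncertainty about where they go. Each random endpoint raises the best quasi-polynomial-time ratio by a factor of $(\log N)^{1/2+o(1)}$.

Three questions remain. First, can the ratio of Theorem 4.1 be achieved in polynomial time? Second, our lower bounds use edge directions, and we do not know the right ratios for undirected networks with random endpoints. Third, one could store several paths for each request and choose among them once the traffic is known. It would be interesting to determine how the routing time falls as this local storage bound grows.
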